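# A corrected convergence theorem for stochastic control with metric interval temporal logic specifications, with a short proof by coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Topcu maximize the probability that a controlled diffusion satisfies a metric interval temporal logic formula by planning in a Markov chain approximation. Their main theorem states that the discrete optimal values converge to the dense-time optimal value. We show that this is false under its own hypotheses: in a one-dimensional example the limit is $1/2$ and the true value is $0$. We then give a short proof of a corrected theorem, for bounded Lipschitz coefficients with control in the drift, uniformly locally consistent chains, and formulas with bounded time intervals. First, the true value and all limit points of the discrete values lie between the one-sided limits at zero of a monotone function. Convergence therefore holds when this function is continuous at zero, and it holds after the regions are tightened or relaxed by any small margin outside a countable set. Second, for uniformly nondegenerate noise, no margin is needed if the regions admit a common inward vector field that vanishes at the initial state. Finally, we verify this condition for a robotic motion planning task.

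## I. Introduction

Metric interval temporal logic (MITL) [2] describes tasks with deadlines, such as reaching one region and then reaching another between three and five time units later. Fu and Topcu [1] proposed a numerical method for maximizing the probability that a stochastic differential equation (SDE) completes such a task. They replace the SDE by a locally consistent controlled Markov chain [3] and solve a reachability problem in the product of this chain with a timed automaton. Their main theorem [1, Theorem 2] asserts that the resulting values $V^d$ converge to the dense-time value $V$ as the discretization $d$ is refined.

That theorem cannot be proved at full strength, because it is false. Example 1 below satisfies all of its hypotheses and violates its conclusion. The proof in [1] passes from weak convergence of the state to weak convergence of the automaton's configuration on the ground that the automaton is deterministic. This step requires continuity, which determinism does not provide. In this paper we prove two-sided bounds that need no additional hypothesis, together with sufficient conditions under which the conclusion of [1] holds.

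The closest earlier work is that of Ikeda, Yamagata and Kihara [4]. They already showed that the time discretization in [1] can fail, using Brownian motion and a nested formula. They also proved convergence for sampled, uncontrolled diffusions and formulas whose temporal operators are unnested "always" and "eventually" operators. Our counterexample has a single temporal operator and a compact state space. It is an instance of the familiar tangency problem for hitting times [3], [5]. Our positive results allow control, spatial discretization and arbitrary nesting.

The standard proof that optimal values converge is the weak convergence method of [3], which is invoked in [1] and extended to continuous path-dependent rewards in [6]. It introduces relaxed controls, proves tightness, identifies the limit, and approximates relaxed controls by ordinary ones. Our proof needs none of these steps. We divide time into short blocks and use the central limit theorem to generate each block of the chain from the Wiener process that drives the SDE. The SDE can then follow any policy of the chain by replaying its inputs one block late, and the chain can follow any control of the SDE by copying it. One Gronwall estimate covers both directions.

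The ingredients have precedents. Coupling by blocks comes from strong approximation theory [7]. Strong approximations have been applied to stopping games in [8], and to control problems with state-independent coefficients in [6], [9]. Steering a system with an internally simulated model is the "control with a guide" of [10], [11]. The robustness degree and its use for sampled signals are due to Fainekos and Pappas [12], [13], and Lemma 1 is a variant of their results. The proof of Theorem 2 is a coupling by change of measure, as in [14].

## II. Preliminaries and problem formulation

### A. The system model

Let $X\subseteq\mathbb R^n$ be closed and let $U$ be a compact subset of a Euclidean space. Fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions, with a $k$-dimensional $\mathcal F_t$-Wiener process $w$. An *admissible control* is a measurable, adapted, $U$-valued process $u$. The state $x=x^u$ starts at a given point $x(0)$ and obeys

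$$dx(t)=f(x(t),u(t))\,dt+g(x(t))\,dw(t).\tag{1}$$

A prime on a matrix denotes its transpose, and $|\cdot|$ is the Euclidean or Frobenius norm.

### B. Specifications

Each atomic proposition $p$ holds on a Borel subset of $X$. We count $\top$ as a proposition that holds everywhere. Formulas are generated by

$$\varphi::=p\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U_I\,\varphi_2 .$$

As in [1], $I\subset[0,\infty)$ is a bounded interval with distinct integer end-points. We write $\lozenge_I\varphi$ for $\top\,\mathcal U_I\,\varphi$. The *sign* of an occurrence of a subformula is $+1$ if it lies under an even number of negations, and $-1$ otherwise.

In the *dense-time semantics*, a path $x$ satisfies $p$ at time $t$ if $p$ holds at $x(t)$. Boolean connectives have their usual meaning. The path satisfies $\varphi_1\,\mathcal U_I\,\varphi_2$ at $t$ if, for some $s\in I$, it satisfies $\varphi_2$ at $t+s$ and $\varphi_1$ at all times in $[t,t+s)$. The *point-based semantics* with step $\delta$ uses the same clauses with all times restricted to multiples of $\delta$. We denote satisfaction at time $0$ by $\models$ and $\models_\delta$, respectively. Satisfaction by a continuous process is a measurable event [4].

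If $0\in I$, then $\varphi_1\,\mathcal U_I\,\varphi_2$ is equivalent in both semantics to $\varphi_2\vee(\varphi_1\,\mathcal U_{I\setminus\{0\}}\,\varphi_2)$. This rewriting preserves signs, and we assume it has been carried out. Thus no interval contains $0$.

Let $T_\psi$ be the sum of the right end-points of the intervals in $\psi$. The truth of $\psi$ at $t$ depends only on the path over $[t,t+T_\psi]$. We fix a formula $\varphi$ and put

$$T=T_\varphi+1,\qquad \|x\|=\sup_{0\le t\le T}|x(t)|.$$

### C. Markov chain approximation

A discretization $d=(h,\delta)$ provides a countable grid $X^h\subseteq X$, an initial point $\xi_0\in X^h$, a time step $\delta>0$, and transition probabilities $P^h(y,a,\cdot)$ for $y\in X^h$ and $a\in U$.

A *controlled chain* is a sequence $(\xi_j,a_j)$ of countably valued random states and inputs such that, given $\xi_0,a_0,\dots,\xi_j,a_j$, the state $\xi_{j+1}$ has law $P^h(\xi_j,a_j,\cdot)$. We set $\xi(t)=\xi_j$ and $a(t)=a_j$ for $j\delta\le t<(j+1)\delta$. A *policy* selects $a_j$ as a function of $\xi_0,\dots,\xi_j$.

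The explicit scheme of [1], for diagonal $gg'$, moves coordinate $i$ by $\pm h_i$ with probability

$$\delta\left[\frac{(gg')_{ii}(y)}{2h_i^2}+\frac{\max\{\pm f_i(y,a),0\}}{h_i}\right]\tag{2}$$

and otherwise stays in place. The step $\delta$ must make these numbers sum to at most $1$ for all $y\in X$ and $a\in U$.

### D. Problem formulation

Define

$$V=\sup_uP(x^u\models\varphi),\qquad V^d=\sup_{(\xi,a)}P(\xi\models_\delta\varphi),$$

where the suprema run over admissible controls and controlled chains. The horizon is finite, so backward induction shows that policies suffice in the second supremum.

When a deterministic timed automaton expresses $\varphi$, its configuration is a function of the past states, and it accepts exactly when $\xi\models_\delta\varphi$. Hence $V^d$ is the value of the product Markov decision process in [1]. We make no further use of the automaton.

**Problem 1.** Determine when $V^d\to V$ as the discretization is refined.

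Theorem 2 of [1] claims this convergence for bounded Lipschitz coefficients and locally consistent chains, whenever $X$ is compact, $\varphi$ has a deterministic automaton with bounded clocks, and the labels are constant on grid cells.

## III. Main result

We keep the hypotheses of [1] on the dynamics and the scheme. We do not need $X$ to be bounded or the labels to be aligned with the grid.

**Assumption 1.** The functions $f$ and $g$ are bounded, continuous, and Lipschitz in the state, uniformly in the input. Every admissible control gives an $X$-valued solution of (1).

**Assumption 2 (local consistency).** Limits are taken along a sequence of discretizations for which there are numbers $\eta=\eta_d\to0$ with the following properties. We have $\delta\le\eta$ and $|\xi_0-x(0)|\le\eta$. For every state $y$ and input $a$, the increment $\Delta$ of the chain satisfies

$$|\Delta|\le\eta,\qquad|E\Delta-f(y,a)\delta|\le\eta\delta,\qquad|\operatorname{Cov}\Delta-gg'(y)\delta|\le\eta\delta.$$

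This is the usual local consistency condition, with its error terms understood uniformly. For scheme (2), the mean is $f\delta$ and the covariance is $\delta gg'+\delta\operatorname{diag}(h_i|f_i|)-\delta^2ff'$. So the scheme, started in the cell of $x(0)$, satisfies Assumption 2 with $\eta=O(|h|+\delta)$.

We may assume $\eta<1/2$. The letter $C$ denotes constants independent of $d$ and of the controls. Besides the inequalities of Doob and Gronwall, Itô's formula and Girsanov's theorem, we use four textbook facts.

- **(F1)** Consider a sequence of $\mathbb R^n$-valued martingales, each starting at $0$ and having finitely many steps. Suppose their increments are bounded by constants tending to $0$, and the sums of the conditional covariances of their increments converge in probability to a constant matrix $\Sigma$. Then their terminal values converge in law to $\mathcal N(0,\Sigma)$ [15, Corollary 3.1 and the remarks following it].
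- **(F2)** Let $M$ be a martingale starting at $0$, with total predictable quadratic variation at most a constant $q$. If $M$ is discrete with increments at most $\gamma$, then $E\sup|M|^4\le C(q^2+\gamma^4)$ [15, Theorem 2.11]. For continuous $M$ this holds with $\gamma=0$ [16, Theorem 3.3.28].
- **(F3)** For two laws on $\mathbb R^n$, let $W_2^2$ be the infimum of $E|Y-Z|^2$ over their couplings. Convergence in law together with convergence of the finite second moments implies convergence in the metric $W_2$ [17, Theorem 6.9].
- **(F4)** A bounded, measurable, adapted process is a limit in $L^2([0,T]\times\Omega)$ of adapted step processes with finitely many deterministic switching times [16, Lemma 3.2.4].

### A. Characterizing satisfaction by a margin

For each proposition $p$, fix a $1$-Lipschitz function $\ell_p:X\to\mathbb R$ that is nonnegative where $p$ holds and nonpositive elsewhere. The signed distance to the boundary of the region, truncated to $[-1,1]$, is always such a function. Take $\ell_\top=1$.

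For a continuous path $x$, define the *robustness degree* by

$$
\begin{aligned}
\rho_p(x,t)&=\ell_p(x(t)),\\
\rho_{\neg\psi}(x,t)&=-\rho_\psi(x,t),\\
\rho_{\psi_1\wedge\psi_2}(x,t)&=\min\{\rho_{\psi_1}(x,t),\rho_{\psi_2}(x,t)\},\\
\rho_{\psi_1\mathcal U_I\psi_2}(x,t)&=\max_{s\in\bar I}\min\Big\{\rho_{\psi_2}(x,t+s),\ \min_{0\le s'\le s}\rho_{\psi_1}(x,t+s')\Big\}.
\end{aligned}
$$

Suprema and infima do not increase uniform distances. Therefore, by induction,

$$|\rho_\psi(x,t)-\rho_\psi(y,t')|\le\sup_{0\le s\le T_\psi}|x(t+s)-y(t'+s)|.\tag{3}$$

In particular, $\rho_\psi$ is continuous in time, and the extrema above are attained. Write $\rho(x)=\rho_\varphi(x,0)$.

**Lemma 1.** *There is a constant $c$, depending only on $\varphi$, such that the following hold for every continuous path $x$ in $X$.*

1. *If $x\models\varphi$, then $\rho(x)\ge0$. Otherwise $\rho(x)\le0$.*
2. *Let $\xi$ be a sequence in $X$, interpolated with step $\delta<1/2$, and let $\varepsilon=\|x-\xi\|$. If $\xi\models_\delta\varphi$, then $\rho(x)\ge-c\varepsilon$. Otherwise $\rho(x)\le c\varepsilon$.*

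*Proof.* We prove both statements for every subformula $\psi$ at every time $t\le T-T_\psi$, with $t$ a multiple of $\delta$ in the second statement. They hold for propositions with $c=1$, and they pass to negations and conjunctions. It remains to treat $\psi=\psi_1\,\mathcal U_I\,\psi_2$.

1) Suppose $\psi$ holds at $t$ with witness $s>0$. Then $\rho_{\psi_2}(x,t+s)\ge0$. Also $\rho_{\psi_1}\ge0$ on $[t,t+s)$, and hence on its closure. So $\rho_\psi(x,t)\ge0$. Conversely, suppose $\rho_\psi(x,t)>0$. By continuity, the expression being maximized is positive at some $s\in I$, and this $s$ is a witness.

2) The path $\xi$ is constant on each step, so $x$ oscillates by at most $2\varepsilon$ on each closed step within $[0,T]$. By (3), a time shift of at most $\delta$ changes $\rho_{\psi_1}$ and $\rho_{\psi_2}$ by at most $4\varepsilon$. Let $c$ work for $\psi_1$ and $\psi_2$. We show that $c+4$ works for $\psi$.

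Suppose $\xi$ satisfies $\psi$ at $t$ with witness $s\ge\delta$. Every point of $[0,s]$ is within $\delta$ of a multiple of $\delta$ in $[0,s)$. Hence $\rho_\psi(x,t)\ge-(c+4)\varepsilon$.

Conversely, suppose $\rho_\psi(x,t)>(c+4)\varepsilon$, with maximizer $s\in\bar I$. Since $I$ has length greater than $2\delta$, it contains a multiple $s^*$ of $\delta$ with $|s^*-s|\le\delta$. Then $\rho_{\psi_2}(x,t+s^*)>c\varepsilon$. Every multiple $s'$ of $\delta$ in $[0,s^*)$ is at most $s$, so $\rho_{\psi_1}(x,t+s')>c\varepsilon$. By the induction hypothesis, $s^*$ is a witness for $\xi$. ∎

### B. Generating the chain from the driving noise

Group the steps into blocks of $N=\lceil\eta/\delta\rceil$ steps. A block lasts $\tau=N\delta$ time units, and $\eta\le\tau\le2\eta$. Thus a block is short, while a single jump is negligible on the scale $\sqrt\tau$ of the noise in a block.

A *plan* $b$ consists of a starting state $y\in X^h$ and a policy for $N$ steps. It determines the law of a path $y_0=y,y_1,\dots,y_N$. The *noise* of the block is the following function of this path:

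$$M_b=\sum_{j<N}\big(y_{j+1}-E[y_{j+1}\mid y_0,\dots,y_j]\big).$$

Over one block, both the chain and the SDE have drift and predictable quadratic variation at most $C\tau$. The centered jumps of the chain are at most $2\eta\le2\tau$. Hence (F2) gives

$$E\max_{j\le N}|y_j-y|^4\le C\tau^2,\qquad E\sup_{0\le s\le\tau}|x^u(t+s)-x^u(t)|^4\le C\tau^2.\tag{4}$$

**Lemma 2.** *There are numbers $\kappa=\kappa_d\to0$ with the following property. For each plan $b$ starting at $y$, a path with the law prescribed by $b$ can be realized as a measurable function $\Gamma_b$ of $w|_{[0,\tau]}$, in such a way that*

$$E|M_b-g(y)w(\tau)|^2\le\kappa\tau.$$

*Proof.* Let $\Sigma_b$ be the sum of the conditional covariances of the $N$ increments. Since $gg'$ is Lipschitz, Assumption 2 and (4) give

$$E|\Sigma_b/\tau-gg'(y)|\le\eta+C\sqrt\tau.\tag{5}$$

Let $\omega_b$ be the $W_2$ distance between the law of $M_b/\sqrt\tau$ and $\mathcal N(0,gg'(y))$. We claim that $\sup_b\omega_b\to0$. If not, since $g$ is bounded, there are plans along a subsequence for which $\omega_b$ stays away from $0$ and $g(y)$ converges to a matrix $G$.

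The increments of $M_b/\sqrt\tau$ are at most $2\sqrt\eta$. By (5) and (F1), $M_b/\sqrt\tau$ converges in law to $\mathcal N(0,GG')$. Its second moment $E\operatorname{tr}\Sigma_b/\tau$ converges to $\operatorname{tr}GG'$. By (F3), both laws defining $\omega_b$ converge to $\mathcal N(0,GG')$ in $W_2$. This contradiction proves the claim.

Put $\kappa=\sup_b\omega_b^2+\eta$. We can couple $M_b$ with a vector $Y\sim\mathcal N(0,\tau gg'(y))$ so that $E|M_b-Y|^2\le\kappa\tau$. Extend the coupling by drawing the whole path from its conditional law given $M_b$.

To realize this coupling from $w$, set $Y=g(y)w(\tau)$. The first coordinate of $w(\tau/2)-w(\tau)/2$ is a nondegenerate Gaussian variable independent of $w(\tau)$. Transform it into a uniform variable, and use that to draw one of the countably many paths from their conditional law given $Y$. ∎

Let $t_i=i\tau$, and let $w_i(s)=w(t_i+s)-w(t_i)$ for $0\le s\le\tau$. We build a chain recursively. At time $t_i$, choose a countably valued, $\mathcal F_{t_i}$-measurable plan $b_i$ starting at $\xi(t_i)$. Let the next block of states be $\Gamma_{b_i}(w_i)$, with the inputs that $b_i$ prescribes along it. We say that such a chain is *driven by $w$*.

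Since $w_i$ is independent of $\mathcal F_{t_i}$, block $i$ has, conditionally on $\mathcal F_{t_i}$, the law prescribed by $b_i$. All earlier states and inputs are $\mathcal F_{t_i}$-measurable. The result is therefore a controlled chain in the sense of Section II-C.

**Lemma 3.** *Let $(\xi,a)$ be driven by $w$, let $u$ be admissible, and let $x=x^u$. Put*

$$D=\sup_{t\le T}\left|\int_0^t\big[f(x(s),u(s))-f(x(s),a(s))\big]ds\right|.$$

*Then $E\|x-\xi\|^2\le C(ED^2+\kappa+\sqrt\tau)$.*

*Proof.* Consider the indices $i$ with $t_i\le T$. Set $e_i=x(t_i)-\xi(t_i)$ and

$$O=\max_i\sup_{t_i\le t\le t_{i+1}}\big(|x(t)-x(t_i)|+|\xi(t)-\xi(t_i)|\big).$$

Summing (4) over at most $T/\tau+1$ blocks gives $EO^4\le C\tau$, so $EO^2\le C\sqrt\tau$. On block $i$ we have

$$|x(t)-\xi(t)|\le|e_i|+O.\tag{6}$$

Let $M_i$ be the noise of block $i$, and put

$$
\begin{aligned}
Z_i&=\int_{t_i}^{t_{i+1}}g(x)\,dw-M_i\\
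&=\int_{t_i}^{t_{i+1}}\big[g(x(s))-g(\xi(t_i))\big]dw(s)+\big[g(\xi(t_i))w_i(\tau)-M_i\big].
\end{aligned}
$$

The variable $Z_i$ is $\mathcal F_{t_{i+1}}$-measurable and has conditional mean zero given $\mathcal F_{t_i}$. The Itô isometry, (6) and Lemma 2 give

$$E|Z_i|^2\le C\tau\big(E|e_i|^2+\sqrt\tau+\kappa\big).$$

By Assumption 2,

$$e_i=r_i+\int_0^{t_i}\big[f(x,u)-f(x,a)\big]ds+\int_0^{t_i}\big[f(x,a)-f(\xi,a)\big]ds+\sum_{l<i}Z_l,$$

where $|r_i|\le(1+T)\eta$. Bound the first integral by $D$, the second by the Lipschitz property and (6), and the sum by Doob's inequality. For $m_i=E\max_{l\le i}|e_l|^2$, this gives

$$m_i\le C(ED^2+\kappa+\sqrt\tau)+C\tau\sum_{l<i}m_l.$$

The discrete Gronwall inequality and (6) complete the proof. ∎

### C. Transferring controls between the two systems

**Lemma 4.** *The following two statements hold.*

1. *For every policy, there are a chain $\xi$ following that policy and an admissible control $u$ such that $E\|x^u-\xi\|^2\le C(\kappa+\sqrt\tau)$.*
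2. *For every admissible $u$ and every $\gamma>0$, there are controlled chains $\xi^d$ such that $\limsup_dE\|x^u-\xi^d\|^2\le C\gamma$.*

*Proof.* 1) Drive the chain by $w$, taking $b_i$ to be the continuation of the policy after the history up to $t_i$. Let $u$ be a fixed input on $[0,\tau)$, and put

$$u(t)=a(t-\tau),\qquad t\ge\tau.$$

The inputs of block $i$ are $\mathcal F_{t_{i+1}}$-measurable, so $u$ is admissible. Shifting the integration variable by $\tau$ gives

$$D\le C\tau+C\int_0^T|x^u(s+\tau)-x^u(s)|\,ds.$$

Thus $ED^2\le C\tau$ by (4), and Lemma 3 applies.

2) Approximate $u$ by step processes as in (F4), and round their values to nearest points of finer and finer finite subsets of $U$. The resulting admissible controls converge to $u$ in measure. Since $f$ is bounded and continuous, one of them, $\tilde u$, satisfies

$$E\int_0^T|f(x^u,u)-f(x^u,\tilde u)|^2ds\le\gamma.$$

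Drive the chain by $w$, with the constant input $\tilde u(t_i)$ throughout block $i$. Then $a=\tilde u$ except on blocks that contain a switching time of $\tilde u$, and the total length of these blocks tends to $0$. Hence $\limsup_dED^2\le T\gamma$, and Lemma 3 applies. ∎

### D. Proof of convergence

Let

$$H(r)=\sup_uP\big(\rho(x^u)>r\big)$$

be the best probability of satisfying $\varphi$ with margin greater than $r$. This function is nonincreasing. It is right-continuous, because the suprema over $u$ and over larger values of $r$ commute. Write $H(0-)$ for its left limit at $0$.

**Theorem 1.** *Under Assumptions 1 and 2, every formula of Section II-B satisfies*

$$H(0)\le V\le H(0-),\qquad H(0)\le\liminf_dV^d\le\limsup_dV^d\le H(0-).$$

*In particular, $V^d\to V$ if $H$ is continuous at $0$.*

*Proof.* The bounds on $V$ follow from the first part of Lemma 1. Fix $r>0$. For any admissible $u$ and any controlled chain on the same probability space, the second part of Lemma 1 and Chebyshev's inequality give

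$$P\big(\rho(x^u)>r\big)-\frac{c^2}{r^2}E\|x^u-\xi\|^2\ \le\ P(\xi\models_\delta\varphi)\ \le\ H(-r)+\frac{c^2}{r^2}E\|x^u-\xi\|^2.$$

Apply the right inequality to the pairs in the first part of Lemma 4. The error bound there is uniform over policies, so $\limsup_dV^d\le H(-r)$.

Apply the left inequality to the chains in the second part of Lemma 4. Letting $\gamma\to0$ and taking the supremum over $u$ gives $\liminf_dV^d\ge H(r)$. Finally, let $r\downarrow0$. ∎

**Remark 1.** Reference [1] also describes dense-time satisfaction as the limit of sampled satisfaction as $\delta\to0$. Lemma 1 with $\xi_j=x(j\delta)$ shows that this limit is true when $\rho(x)>0$ and false when $\rho(x)<0$. So Theorem 1 and its consequences hold under that reading too.

For $|r|<1$, obtain $\varphi_r$ from $\varphi$ by replacing each occurrence of $p$ of sign $\sigma$ with the proposition $\ell_p\ge\sigma r$. A positive $r$ tightens the task and a negative $r$ relaxes it. The time intervals are unchanged.

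**Corollary 1.** *Under Assumptions 1 and 2, for all but countably many $r\in(-1,1)$, the values for $\varphi_r$ satisfy $V^d\to V$. The exceptional set can be chosen independently of the scheme.*

*Proof.* Use the functions $\ell_p-\sigma r$ for the new propositions. By induction, the robustness degree of $\varphi_r$ is $\rho-r$. Theorem 1 therefore gives convergence whenever $H$ is continuous at $r$, and a monotone function has at most countably many discontinuities. ∎

### E. Convergence without a margin

For nondegenerate noise, continuity of $H$ at $0$ follows from a condition on the regions and the initial state alone.

**Definition 1.** Let $X=\mathbb R^n$. An *inward field* for a formula is a $C^2$ map $v:\mathbb R^n\to\mathbb R^n$, bounded together with its first two derivatives, with $v(x(0))=0$ and the following property. There is $\varepsilon_0>0$ such that, for every occurrence of a proposition $p$ with sign $\sigma$,

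$$\sigma\ell_p(z)\ge0\quad\Longrightarrow\quad\sigma\ell_p(z+\varepsilon v(z))\ge\varepsilon\qquad(z\in\mathbb R^n,\ 0<\varepsilon<\varepsilon_0).\tag{7}$$

In words, $v$ points into the regions that the formula rewards and out of those that it penalizes.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $X=\mathbb R^n$, and suppose $gg'\succeq\lambda I_n$ for some $\lambda>0$. If $\varphi$ is a Boolean combination of formulas each of which has an inward field, then $V^d\to V$.*

*Proof.* Let $y$ solve $dy=g(y)\,dw$ from $x(0)$. Suppose $z$ solves $dz=\beta\,dt+g(z)\,dw$ from the same point, where $\beta$ is measurable, adapted and bounded by $B$. The process $\theta=g'(gg')^{-1}(z)\beta$ satisfies $g(z)\theta=\beta$ and $|\theta|^2\le B^2/\lambda$. Girsanov's theorem gives a measure $Q$ under which $z$ has the law of $y$ on $[0,T]$, with $E_Q(dP/dQ)^2\le e^{B^2T/\lambda}$. Applying Cauchy–Schwarz to $dP/dQ-1$, we obtain, for every Borel set $A$ of paths on $[0,T]$,

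$$|P(z\in A)-P(y\in A)|\le\big(e^{B^2T/\lambda}-1\big)^{1/2}P(y\in A)^{1/2}.\tag{8}$$

Taking $z=x^u$ gives, for $r>0$,

$$H(-r)-H(0)\le\sup_uP\big(|\rho(x^u)|\le r\big)\le C\,P\big(|\rho(y)|\le r\big)^{1/2}.$$

By Theorem 1, it now suffices to prove that $P(\rho(y)=0)=0$. On each path, the robustness degree of a Boolean combination equals that of one of its members, up to sign. We may therefore assume that $\varphi$ itself has an inward field $v$.

The implication (7) passes through attained maxima and minima, and through negation with the sign reversed. So, by induction on the formula,

$$\rho(y)\ge0\quad\Longrightarrow\quad\rho\big(y+\varepsilon v(y)\big)\ge\varepsilon.\tag{9}$$

We next show that a small drift suffices to track the path $y+\varepsilon v(y)$. Fix $\mu>0$, and let $\chi$ be the nearest-point projection onto the closed ball of radius $1/2$ about $0$. Define $z$, starting at $x(0)$, by the Lipschitz equation

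$$dz=-\mu\varepsilon\,\chi(e)\,dt+g(z)\,dw,\qquad e=\frac{z-y}{\varepsilon}-v(y).$$

Then $e(0)=0$. Let $\nu$ be the first time at which $|e|=1/2$. Up to time $\nu$ we have $|z-y|\le C\varepsilon$, and Itô's formula gives

$$de=-\mu e\,dt-\Big[\tfrac12\sum_{i,j}(gg')_{ij}(y)\,\partial_{ij}v(y)\Big]dt+\Big[\frac{g(z)-g(y)}{\varepsilon}-\nabla v(y)g(y)\Big]dw.$$

Both brackets are bounded independently of $\varepsilon$ and $\mu$. Hence, up to time $\nu$, the drift of $|e|^4$ is at most

$$-4\mu|e|^4+C|e|^2\le\frac{C^2}{16\mu}.$$

It follows that $P(\nu\le T)\le16\,E|e(\nu\wedge T)|^4\le C/\mu$.

On $\{\nu>T\}$ we have $\|z-y-\varepsilon v(y)\|\le\varepsilon/2$. On this event, (9) and (3) show that $\rho(y)\ge0$ implies $\rho(z)>0$. Using (8) with $B=\mu\varepsilon$, we conclude that

$$
\begin{aligned}
P(\rho(y)\ge0)&\le P(\rho(z)>0)+C/\mu\\
&\le P(\rho(y)>0)+\big(\exp(\mu^2\varepsilon^2T/\lambda)-1\big)^{1/2}+C/\mu.
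\end{aligned}
$$

Letting $\varepsilon\to0$ and then $\mu\to\infty$ gives $P(\rho(y)=0)=0$. ∎

The regions in [1] are finite unions of grid cells. A formula over such regions can be rewritten over *thresholds* $z_i\ge\alpha$, and an inward field can then be found by a syntactic test.

**Corollary 2.** *Let the system and the scheme be as in Theorem 2, and let every proposition other than $\top$ be a threshold. Suppose no threshold occurs with both signs and $x(0)$ lies on none of the threshold hyperplanes. Then $V^d\to V$.*

*Proof.* Use $\ell(z)=z_i-\alpha$ for the threshold $z_i\ge\alpha$. Let $v_i$ be a smooth, compactly supported function of $z_i$ alone that vanishes at $x_i(0)$ and equals the sign of each threshold $z_i\ge\alpha$ near $\alpha$. Near the hyperplane $z_i=\alpha$, we have $\sigma\ell(z+\varepsilon v(z))=\sigma\ell(z)+\varepsilon$, which gives (7). Away from it, $|\ell|$ is bounded below by a positive constant, so (7) holds for small $\varepsilon$. Thus $v$ is an inward field. ∎

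## IV. Examples

**Example 1 (Theorem 2 of [1] is false).** Let $X=[-2,2]$, let $U$ be a single point, and let $g=0$. Let $f$ be the piecewise affine interpolation of

$$f(-2)=0,\qquad f(-1)=f(1)=-1,\qquad f(2)=-2.$$

Take $x(0)=1$, let $p$ hold on $[-2,0)$, and let $\varphi=\lozenge_{[0,1]}p$. Use scheme (2) with $h=1/m$ for a positive integer $m$, grid $X^h=X\cap h\mathbb Z$, and $\xi_0=1$. The restriction on the time step is $\delta\le h/2$.

All hypotheses of [1] hold. The state space is compact and invariant, the coefficients are Lipschitz, and the label is constant on every cell $[y,y+h)\cap X$. A deterministic automaton with one bounded clock expresses $\varphi$: it accepts on reading $p$ by time $1$ and rejects afterwards.

For $t\le1$, the solution is $x(t)=1-t\ge0$. Neither this path nor any sampling of it meets $p$ by time $1$. Hence $V=0$ under both readings of the dense-time semantics.

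Until it meets $p$, the chain moves down by $h$ with probability $q=\delta/h\le1/2$ and otherwise stays in place. It needs $m+1$ moves to meet $p$. Therefore

$$V^d=P(B>m),\qquad B\sim\operatorname{Binomial}(\lfloor1/\delta\rfloor,q).$$

The mean of $B$ lies in $(m-\tfrac12,m]$, and its variance is at least $(m-\tfrac12)/2$, which tends to infinity. By the Lindeberg central limit theorem,

$$\lim_{h\to0}V^d=\tfrac12\ne0=V$$

for every permitted choice of time steps. With $\ell_p(z)=-z$, we have $H(0)=0$ and $H(0-)=1$.

**Example 2 (nondegenerate noise is not enough).** Let $X=\mathbb R$, $f=0$ and $g=1$, and let $p$ be the threshold $z\ge0$. Use scheme (2) on $h\mathbb Z$ and the semantics of Section II-B.

First take $x(0)=1$ and $\varphi=p\,\mathcal U_{(0,1]}\,\neg p$, in which $p$ has both signs. A continuous path starting at $1$ has no first time at which it is negative, so $V=0$. For the chain, $\varphi$ is equivalent to $\lozenge_{(0,1]}\neg p$. Corollary 2, applied to the latter formula, gives $V^d\to P(\min_{t\le1}w(t)<-1)>0$.

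Next take $x(0)=\xi_0=0$ and $\varphi=p\,\mathcal U_{(0,1]}\,\top$. Brownian motion is negative at arbitrarily small times, so $V=0$. The chain always has the witness $s=\delta$, so $V^d=1$. Thus neither the sign condition nor the condition on $x(0)$ can be dropped from Corollary 2.

**Example 3 (motion planning).** Consider the stochastic Dubins car of [1]. With the heading $z_3$ lifted to $\mathbb R$, it has $X=\mathbb R^3$, $U=[-1,1]$ and

$$f(z,a)=(\cos z_3,\sin z_3,a),\qquad g=\tfrac12I_3.$$

Let $R_0=(0,5)^2$ be the workspace. Let $R_1,R_2\subseteq[0,5]^2$ be axis-parallel rectangles with nonempty interiors and disjoint closures. Assume the initial position is on none of the three boundaries. The task of visiting $R_1$ and then $R_2$ on time, without touching a wall, is

$$\varphi=R_0\ \mathcal U_{[0,5]}\Big(R_1\wedge\big(R_0\ \mathcal U_{[3,5]}\,(R_2\wedge R_0)\big)\Big).$$

All signs are positive. We construct an inward field that depends only on the position, now denoted $z\in\mathbb R^2$, and has zero heading component.

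Let $\ell_j$ be the minimum of the four signed distances to the lines bounding $R_j$, each taken positive on the side of $R_j$. This function is concave and $1$-Lipschitz. Choose a smooth map $o$ from the plane to the segment joining the centers of $R_1$ and $R_2$, equal to the center of $R_j$ on $\bar R_j$ for $j=1,2$. There is $\alpha>0$ such that $\ell_j(o(z))\ge\alpha$ for $z\in\bar R_j$ and $j=0,1,2$.

Let $\zeta$ be a smooth, compactly supported, $[0,1]$-valued function that equals $1$ near the three boundaries and $0$ at the initial position. Put $v(z)=\zeta(z)(o(z)-z)/\alpha$. For $z\in\bar R_j$ and $\varepsilon\le\alpha$, concavity gives

$$\ell_j(z+\varepsilon v(z))\ge\big(1-\varepsilon\zeta(z)/\alpha\big)\ell_j(z)+\varepsilon\zeta(z).$$

This is at least $\varepsilon$ where $\zeta=1$. On the rest of $\bar R_j$, the function $\ell_j$ is bounded below by a positive constant, so the same conclusion holds for small $\varepsilon$. Hence $v$ is an inward field, and Theorem 2 gives $V^d\to V$ for this task.

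## V. Conclusions and future work

The convergence theorem of [1] is false as stated. Under its assumptions on the dynamics and the scheme, the asymptotic error is at most the jump $H(0-)-H(0)$. This jump vanishes for all but countably many margins. It vanishes without a margin when the noise is uniformly nondegenerate and the formula has an inward field. The comparison between the chain and the SDE rests on a central limit theorem for one block, a delay of one block, and Gronwall's inequality.

Our conditions for convergence are sufficient, and we do not claim that they are necessary. Like Theorem 2 of [1], our theorems concern optimal values. They do not address the sample-and-hold implementation of the computed policy. A rate of convergence would require a quantitative form of Lemma 2 and a modulus of continuity for $H$ at $0$.
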